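\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Adj}{\operatorname{Adj}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\neff}{n_{\mathrm{eff}}}

\title{The Price of Adaptive Token-Level Detection\\ under Dependent and Heavy-Tailed Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LLM-generated passages in a coauthored document can be located by smoothing token scores with a locally chosen bandwidth. The oracle inequality of Lu et al.\ (2026) for this approach assumes bounded, independent scores and loses a logarithmic factor. We remove both assumptions and determine what becomes of that factor. Our selector uses medians of block means and needs only two moments. Suppose that a document has $L$ tokens and that the maximal correlations of its scores decay like $r^{-a}$, for any $a>0$. The optimal factor at bandwidth $k$ remains logarithmic when $k$ is a power of $L$. More generally, for $\log_2k\ge(\log L)^{2/3}$ it has order $1+\{(L/k)^{1/(a\log_2k)}-1\}\log_2k$, which can exceed every power of $\log L$. We follow this factor down to the sharp threshold $\log_2k\sim\sqrt{(2/a)\log_2L}$, below which adaptation is impossible. The lower bounds hold for all estimators, even with binary scores.
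\end{abstract}

\section{Introduction}
Many documents now combine human writing with the output of a large language model (LLM), and readers may need to know which part is which. Detectors such as Fast-DetectGPT \citep{bao} give each token a noisy score. Lu et al.\ \citep{lu} smooth these scores with a kernel and select the bandwidth at each token by Lepski's method. Their main theorem bounds the mean squared error (MSE) by the best bias--variance trade-off in a bandwidth grid, with the variance term multiplied by a logarithm. We call this multiplier the \emph{price of adaptation}.

That theorem requires independent, bounded scores. However, nearby scores are computed from overlapping contexts, and log-probabilities can be very large in absolute value. The fixed-bandwidth analysis in the same paper needs only finite variances and summable correlations. We ask how much of the adaptive guarantee survives under such conditions. It turns out that heavy tails cost nothing except in very short windows, while dependence can change the order of the price.

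\subsection{Related works}
\textbf{LLM localization with guarantees}. The closest result is Theorem~4.3 of \citep{lu}, which applies the selection bound of Su et al.\ \citep{su}. Li et al.\ \citep{li} estimate authorship boundaries under a signal-to-noise condition. They allow dependence, measured by total-variation coefficients with summable square roots. We study the risk at each token and put no condition on the labels or the signal strength.

\textbf{Pointwise adaptation}. In Gaussian noise a logarithmic price is necessary \citep{lepski,brown}. Lepski and Spokoiny \citep{ls} identified it as the logarithm of the ratio of the largest bandwidth to the selected one. Adaptive upper bounds are also available for martingale errors \citep{dg}, independent heavy-tailed errors \citep{cl}, and weakly dependent regression data \citep{bfp1,bfp2}. We are not aware of an earlier determination of the price under polynomially decaying maximal correlations.

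\textbf{Robust estimation and mixing}. The median of block means goes back to \citep{ny}. It has been used for mixing data \citep{lo} and for nonparametric regression \citep{bg}. Repeatedly splitting a sequence around a gap is a classical route to moment and tail inequalities under mixing \citep{shao,mpr}, and rare long excursions are a classical source of counterexamples \citep{dmr}. We use all three ideas. What we add is a data-dependent splitting argument and an excursion law for which the two resulting bounds match.

\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{Methodology}. We give a bandwidth selector for the smoothers of \citep{lu} that uses a variance bound in place of a bound on the scores.
\item \textbf{Theory}. We prove an oracle inequality under two moments and arbitrary maximal correlations. It contains the guarantee of \citep{lu} as a special case. Under polynomial decay we obtain an explicit price and no remainder term.
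\item \textbf{Optimality}. We show that this price is optimal up to constants for $\log k\ge\sqrt{\log L\log\log L}$. It is optimal up to a power of $\log k$ at the remaining bandwidths above a threshold, whose leading constant we find. We also show that summable ordinary correlations do not suffice for adaptation.
\end{itemize}

\subsection{Organization}
Section~2 fixes notation and recalls the existing bound. Section~3 describes the selector, Section~4 states the results, and Section~5 concludes. The Appendix contains the proofs.

\section{Preliminaries}
\textbf{Task and setting}. Token $t\in\{1,\dots,L\}$ has a score $S_t$ and an unknown label $C_t$, equal to $0$ for a human and $1$ for an LLM. We condition on the labels throughout. Write
\[
S_t=\theta_t+\varepsilon_t,\qquad \theta_t=\mu_{C_t},\qquad \E\varepsilon_t=0,\qquad \Delta=|\mu_1-\mu_0|.
\]
The target is $\theta_t$. Logarithms without a subscript are natural.

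\textbf{Kernel smoothing}. Let $\Adj_k(t)=\{l:|l-t|\le k,\ 1\le l\le L\}$ for $1\le k\le L$. Let $K\ge0$ be non-increasing on $[0,1]$ with $K(1/2)\ge K(0)/2>0$. This covers the uniform and triangular kernels. Take weights $w^{(k)}_{t,l}\propto K(|l-t|/k)$ that sum to one on $\Adj_k(t)$, and put
\[
\widehat S_{t,k}=\sum_lw^{(k)}_{t,l}S_l,\qquad
\pi_{t,k}=\sum_{l:\,C_l\ne C_t}w^{(k)}_{t,l},\qquad
\neff(t,k)=\Big\{\sum_l(w^{(k)}_{t,l})^2\Big\}^{-1}.
\]
At least $k/2$ tokens lie within distance $k/2$ of $t$, and $|\Adj_k(t)|\le3k$. Hence all weights are at most $4/k$, and
\begin{equation}\label{eq:w}
w^{(k)}_{t,l}\ge\frac1{6k}\quad\text{for }|l-t|\le k/2,\qquad\quad \frac k4\le\neff(t,k)\le3k.
\end{equation}
For an integer grid $k_1<\dots<k_M\le L$, define $B_{t,i}=\Delta\max_{j\le i}\pi_{t,k_j}$.

\textbf{Lepski's method}. Lu et al.\ \citep{lu} intersect confidence intervals centered at the $\widehat S_{t,k_i}$. For independent scores with $|\varepsilon_t|\le\xi$ and known $\xi$, they prove that the MSE is at most
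\begin{equation}\label{eq:lu}
C_{\rm Lep}\min_i\Big[B_{t,i}^2+\frac{\xi^2\log(2M/\delta)}{\neff(t,k_i)}\Big]+4\big(\xi+\max\{|\mu_0|,|\mu_1|\}\big)^2\delta ,
\end{equation}
where $C_{\rm Lep}$ is universal and $\delta$ is the confidence parameter.

\textbf{Maximal correlation}. We measure dependence by the $\rho$-mixing coefficients \citep{bradley}
\[
\varrho(r)=\sup_{s}\sup_{f,g}\big|\operatorname{Corr}\{f(S_1,\dots,S_s),\,g(S_{s+r},\dots,S_L)\}\big|,\qquad r\ge1.
\]
Here $f$ and $g$ have finite positive variance, and an empty supremum is zero. The sequence $\varrho$ is non-increasing and vanishes for independent scores. Stationarity is not assumed.

\section{Method}
Our only moment condition is the following.
\begin{assumption}[Variance bound]\label{as}
For a known $\nu>0$ and all $v\in\mathbb R^L$, $\Var(\sum_tv_tS_t)\le\nu^2\sum_tv_t^2$.
\end{assumption}
For independent scores, $\nu^2$ can be any bound $\sigma^2$ on their variances. In general one can take $\nu^2=2\kappa\sigma^2$, where $\kappa=\sum_{r\ge0}\sup_t|\operatorname{Corr}(S_t,S_{t+r})|$. This is the constant in the fixed-bandwidth bound of \citep[Theorem~4.1]{lu}.

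One extreme score, or one short correlated burst, can move a weighted average far from its mean. To move a median of block means, the noise must be large across a fixed fraction of the window. We therefore center our intervals at such medians. We combine them by successive projection, a variant of the interval-intersection rule \citep{gn}, and use the result as a pilot for choosing the bandwidth.

\begin{algorithm}[H]
\caption{Bandwidth selection at token $t$}\label{alg}
\begin{algorithmic}[1]
\Require Scores, kernel, grid, scale $\nu$, and powers of two $m_1,\dots,m_M$ with $m_i\le k_i/2$
\Ensure The smoothed score $\widehat S_{t,\widehat k_t}$
\For{$i=1,\dots,M$}
\State Fix $m_i$ consecutive blocks of $b_i=\lfloor k_i/(2m_i)\rfloor$ tokens within distance $k_i/2$ of $t$
\State Let $Y_i$ be a median of the block means, $r_i=16\nu/\sqrt{b_i}$, and $I_i=[Y_i-r_i,Y_i+r_i]$
\EndFor
\State Project $Y_M$ onto $I_{M-1},I_{M-2},\dots,I_1$ in turn, and call the result $\widetilde S_t$
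\State Let $\widehat k_t$ be the smallest grid bandwidth that minimizes $|\widehat S_{t,k}-\widetilde S_t|$
\end{algorithmic}
\end{algorithm}

The block count $m_i$ is the price paid at bandwidth $k_i$. A larger value widens $I_i$, but it better protects the larger bandwidths against an accidental displacement of $I_i$.

\section{Theory}
We first prove a general oracle inequality (Theorem~\ref{thm:gen}) and give conditions for a logarithmic price (Corollary~\ref{cor}). We then show that ordinary correlations are insufficient (Proposition~\ref{prop}). Our main results, Theorems~\ref{thm:up} and~\ref{thm:low}, determine the price under polynomial decay.

Define
\begin{equation}\label{eq:Q}
Q(m,b)=\inf_{J\in\{1,2,\dots\}}\Big[2^{19}Jm\big\{\exp(-m/2^{J+12})+\varrho(b)\big\}\Big]^J.
\end{equation}

\begin{theorem}[Oracle bound under dependence]\label{thm:gen}
Under Assumption~\ref{as}, for every label sequence and every token, Algorithm~\ref{alg} satisfies
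\[
\E(\widehat S_{t,\widehat k_t}-\mu_{C_t})^2\le A\min_{i}\Big[B_{t,i}^2+\frac{\nu^2m_i}{\neff(t,k_i)}+\nu^2\sum_{j<i}\frac{m_j}{k_j}Q(m_j,b_j)\Big],
\]
where $A$ is a universal constant.
\end{theorem}

The two terms in \eqref{eq:Q} have different origins.
\begin{itemize}[leftmargin=*]
\item The exponential is the usual failure probability of a median of independent blocks.
\item The mixing coefficient appears to the power $J$. Roughly, each doubling of the block count gains one more factor of $\varrho$. This is why very slow polynomial decay is enough.
\end{itemize}

\begin{corollary}[Logarithmic price]\label{cor}
Let $\delta\in(0,1)$, and let every $m_i$ be the smallest power of two $m\ge2^{14}\log(2M/\delta)$. Suppose that Assumption~\ref{as} holds, that $k_1\ge2m$, and that either
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\varrho(b_1)\le\delta/(Mm)$, or
\item the $\varepsilon_t$ are martingale differences with conditional variances at most $\nu^2$.
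\end{enumerate}
Then, for a universal $A$,
\[
\E(\widehat S_{t,\widehat k_t}-\mu_{C_t})^2\le A\min_i\Big[B_{t,i}^2+\frac{\nu^2\log(2M/\delta)}{\neff(t,k_i)}\Big]+A\nu^2\delta.
\]
If the scores are independent and $|\varepsilon_t|\le\xi$, this bound holds with $\nu=\xi$ on every grid after the following change. Compute $\widetilde S_t$ from the bandwidths $k_i\ge2m$, using $S_t$ if there are none, and project it onto $[S_t-\xi,S_t+\xi]$ before the last step.
\end{corollary}

The last assertion recovers \eqref{eq:lu} after rescaling $\delta$ by a constant. One might hope that bounded $\kappa$ could replace conditions (i) and (ii). It cannot.

\begin{proposition}[Ordinary correlations do not suffice]\label{prop}
Let $n=|\Adj_k(t)|\ge2$. There are two models with scores in $\{-1,1\}$ and $\kappa\le2$, the first entirely human and the second LLM-generated exactly on $\Adj_k(t)$, in which the risks of every estimator of $\theta_t$ satisfy $n\,\mathrm{MSE}_0+\mathrm{MSE}_1\ge1/8$.
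\end{proposition}

For $k\asymp\sqrt L$, the best fixed bandwidths have risks $O(1/L)$ and $O(1/\sqrt L)$ in these two models. Every estimator thus loses a factor of order $\sqrt L$ in one of them.

We now consider $\varrho(r)\le\Gamma r^{-a}$. Write $\ell=\log_2k$ and $\ell_*=\sqrt{(2/a)\log_2L}$. For $\ell\ge\ell_*$, define
\begin{equation}\label{eq:Psi}
J_k=\ell-\sqrt{\ell^2-\tfrac2a\log_2(L/k)},\qquad
\Psi(k)=1+\ell\,(2^{J_k}-1),\qquad \omega(k)=\ell^{J_k/\ell}.
\end{equation}
The function $\Psi$ is the price, and $\omega$ measures the precision with which we determine it. By definition,
\begin{equation}\label{eq:h}
h(J_k)=\log_2(L/k)\ \text{ for }\ h(J)=a\Big(J\ell-\frac{J^2}2\Big),\qquad
\frac{\log_2(L/k)}{a\ell}\le J_k\le\frac{2\log_2(L/k)}{a\ell}.
\end{equation}
For large $L$ we have $1\le\omega(k)\le\ell$. Moreover, $\omega(k)$ is bounded by a constant depending only on $a$ when $\ell^2\ge\log L\log\log L$.

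\begin{theorem}[Oracle bound under polynomial mixing]\label{thm:up}
For $a,\Gamma,\eta>0$ there is $A=A(a,\Gamma,\eta)$ with the following property. Let $L\ge A$, $k_{i+1}\ge2k_i$ and $\log_2k_1\ge(1+\eta)\ell_*$. There are block counts $m_i$, depending only on $(k_i,L,a,\Gamma,\eta)$, such that Assumption~\ref{as} and $\varrho(r)\le\Gamma r^{-a}$ imply
\[
\E(\widehat S_{t,\widehat k_t}-\mu_{C_t})^2\le A\min_i\Big[B_{t,i}^2+\frac{\nu^2\,\Psi(k_i)\,\omega(k_i)^A}{\neff(t,k_i)}\Big]
\]
for every label sequence and every token.
\end{theorem}

If $k_M\ge L/2$, the risk on a single-author document is $O(\nu^2/L)$. We next show that any estimator that comes close to this accuracy pays the same price at smaller bandwidths. Let $\PP_{k,\Delta}$ be the model with independent scores in $\{-1,1\}$, $\mu_0=0$, $\mu_1=\Delta$, and LLM-generated tokens exactly on $\Adj_k(t)$. In this model $\widehat S_{t,k}$ is unbiased and has variance at most $4/k$.

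\begin{theorem}[Lower bound]\label{thm:low}
For $a>0$ and $\eta\in(0,1)$ there is $A=A(a,\eta)$ with the following property. Let $L\ge A$ and $1\le R\le\log^2L$, and fix any token $t$. Let $\widehat\theta$ be an estimator of $\theta_t$. Suppose its MSE is at most $R/L$ in every all-human model with $\mu_0=0$, scores in $\{-1,1\}$, $\varrho(r)\le r^{-a}$, and Assumption~\ref{as} holding for $\nu^2=2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\log_2k\ge(1+\eta)\ell_*$ and $k\le L/(24R)^2$, then for some $\Delta\in(0,1]$,
\[
\E_{k,\Delta}(\widehat\theta-\theta_t)^2\ge\frac{\Psi(k)}{A\,\omega(k)^A\,k}.
\]
\item If $\log_2k\le(1-\eta)\ell_*$, then $\E_{k,1}(\widehat\theta-\theta_t)^2\ge1/4$.
\end{enumerate}
\end{theorem}

Together, the two theorems describe three regimes.
\begin{itemize}[leftmargin=*]
\item If $k\ge L^c$ for a fixed $c>0$, then $J_k=O(1)$ and $\Psi(k)\asymp\log(eL/k)$. Two moments and any polynomial decay give the same order as independent Gaussian noise.
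\item For $\ell\ge(\log L)^{2/3}$, the identity $J_k-\log_2(L/k)/(a\ell)=J_k^2/(2\ell)$ and \eqref{eq:h} give
\[
\Psi(k)\asymp1+\ell\,\big\{(L/k)^{1/(a\ell)}-1\big\}.
\]
At $\ell\asymp(\log L)^{3/4}$ this exceeds every power of $\log L$. So on a full doubling grid no estimator satisfies \eqref{eq:lu} with $\delta=1/L$ over this class, however large $a$ is.
\item If $\ell\le(1-\eta)\ell_*$, an estimator that is accurate on human text has risk bounded away from zero at the center of a segment of $2k+1$ tokens. Such segments can be longer than every power of $\log L$.
\end{itemize}

Like \eqref{eq:lu}, our bounds use a known scale, and this is unavoidable in the present generality. Suppose that an estimator obeys one of them for every valid $\nu$, and let $k$ be a grid bandwidth. Letting $\nu\to0$ shows that it returns $1$ on the noiseless scores $\mathbb I\{l\in\Adj_k(t)\}$. Now consider human text whose scores vanish outside this window. Inside, let its $n\ge2$ scores be independent, equal to $1-n$ with probability $1/n$ and to $1$ otherwise. Then $\nu^2=n-1$, and the same data occur with probability $(1-1/n)^n\ge1/4$. The risk is therefore at least $\nu^2/(4n)$, however long the document is.

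\section{Conclusion}
Adaptive smoothing of token scores needs neither boundedness nor independence. Under polynomially decaying maximal correlations its price is given by \eqref{eq:Psi}, and the smallest bandwidth to which one can adapt is $2^{(1+o(1))\ell_*}$. Close to that bandwidth, our bounds differ by a power of $\log k$. The results are theoretical: we have not optimized the constants or evaluated the selector on text.

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:gen}}
We begin by bounding the probability that many rare events occur together.

\begin{lemma}\label{lem:split}
Let $J\ge1$ be an integer, $N=2^{J+7}$ and $d_s=\lceil2^s/J\rceil$. Take $N$ consecutive stretches of $u$ tokens, and let $E_j$ be an event determined by the scores in stretch $j$. With $P=\sum_j\PP(E_j)$,
\[
\PP(\text{at least $N/16$ of the events occur})\le P\,(64J)^J\prod_{s=1}^J\{\varrho(d_su)+P\}.
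\]
\end{lemma}
\begin{proof}
For an interval $I$ of indices, let $X(I)$ count the events that occur and put $p(I)=\E X(I)$. Set $x_0=c_0=1$ and
\[
x_s=2x_{s-1}+2d_s,\qquad c_s=c_{s-1}\frac{\varrho(d_su)+P}{2^sd_s}.
\]
We show by induction that $\PP\{X(I)\ge x_s\}\le c_s|I|^sp(I)$ for all $I$. The case $s=0$ is Markov's inequality.

Suppose $X(I)\ge x_s$. Let $j$ be the least integer for which the set $I'$ of the first $jd_s$ indices satisfies $X(I')\ge x_{s-1}$. Then $X(I')<x_{s-1}+d_s$. After skipping $d_s$ further indices, the remaining interval $I''$ still satisfies $X(I'')\ge x_{s-1}$. There are at most $|I|/d_s$ possible values of $j$.

Now fix $j$, so that $I'$ and $I''$ are deterministic. Let $E'=\{X(I')\ge x_{s-1}\}$ and $E''=\{X(I'')\ge x_{s-1}\}$. These events are separated by $d_su$ tokens, and each has probability at most $P$. Therefore
\[
\PP(E'\cap E'')\le\PP(E')\PP(E'')+\varrho(d_su)\sqrt{\PP(E')\PP(E'')}\le\{P+\varrho(d_su)\}\sqrt{\PP(E')\PP(E'')}.
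\]
By the induction hypothesis and the arithmetic--geometric mean inequality, the square root is at most $c_{s-1}(|I|/2)^{s-1}p(I)/2$. Summing over $j$ completes the induction.

Finally, $x_J=2^J(1+2\sum_sd_s2^{-s})\le5\cdot2^J\le N/16$, and
\[
\prod_{s=1}^J\frac N{2^sd_s}\le(NJ)^J2^{-J(J+1)}=(64J)^J.\qedhere
\]
\end{proof}

We apply the lemma to groups of blocks. Take $m=Ng$ consecutive blocks of $b$ tokens, each with an event determined by its scores. Let $X$ count the events that occur, and put $\bar p=\E X/m$. Fix $\alpha\in\{1/8,1/4\}$ and form $N$ consecutive groups of $g$ blocks. Call a group \emph{heavy} if at least $\alpha g/2$ of its events occur.

If $X\ge\alpha m$, at least $\alpha N/2\ge N/16$ groups are heavy. By Markov's inequality, the expected number of heavy groups is at most $16N\bar p$. Hence, if each group is heavy with probability at most $q$,
\begin{equation}\label{eq:group}
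\PP(X\ge\alpha m)\le16N\bar p\,(64J)^J\prod_{s=1}^J\{\varrho(d_sgb)+Nq\}.
\end{equation}

\begin{lemma}\label{lem:Q}
If $m$ is a power of two and every block event has probability at most $1/256$, then $\PP(X\ge m/8)\le Q(m,b)\,\bar p$.
\end{lemma}
\begin{proof}
Fix $J$. If $N>m$, the bracket in \eqref{eq:Q} exceeds $8$, and Markov's inequality suffices. Otherwise let $g=m/N$ and $\alpha=1/8$. In a heavy group, either the odd or the even blocks carry at least $g/32$ events.

Let $U_1,U_2,\dots$ be the indicators in one parity class. Replace them, from last to first, by independent variables with the same marginal laws. Replacing $U_j$ changes the probability of any given event by at most $|\operatorname{Cov}\{\psi(U_1,\dots,U_{j-1}),U_j\}|$ for some function $|\psi|\le1$. This is at most $\varrho(b)$. The independent sum has mean at most $g/256$. By Chernoff's bound it reaches $g/32$ with probability at most $(e/8)^{g/32}\le e^{-g/32}$.

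We may thus take $q=2e^{-g/32}+g\varrho(b)$ in \eqref{eq:group}. Each factor of the product is then at most $2m\{\exp(-m/2^{J+12})+\varrho(b)\}$. Since $16N\le2^{12J}$, the claim follows.
\end{proof}

For bandwidth $k_j$, let $\bar\varepsilon_{j,1},\dots,\bar\varepsilon_{j,m_j}$ be the block means of the noise. Let $Z_j$ be the $\lceil m_j/4\rceil$-th largest of their absolute values, and put $\bar p_j(z)=m_j^{-1}\sum_s\PP(|\bar\varepsilon_{j,s}|>z)$.

\begin{lemma}\label{lem:risk}
Suppose that Assumption~\ref{as} holds and that
\begin{equation}\label{eq:tail}
\PP(Z_j>z)\le Q_j\,\bar p_j(z)\qquad\text{for all $j$ and all }z\ge r_j.
\end{equation}
Then the bound of Theorem~\ref{thm:gen} holds with $Q_j$ in place of $Q(m_j,b_j)$.
\end{lemma}
\begin{proof}
Fix $i$ and let $j\le i$. We have $m_jb_j\ge k_j/4$. By \eqref{eq:w}, the average of $|\theta_l-\theta_t|$ over the blocks is at most $24B_{t,i}$. So at most a quarter of the block means have absolute bias above $96B_{t,i}$. At least half of them lie weakly on each side of $Y_j$, which gives
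\[
|Y_j-\theta_t|\le96B_{t,i}+Z_j.
\]
The projection of a point $y$ onto an interval $I$ lies between $y$ and the point of $I$ nearest to $\theta_t$. Its distance from $\theta_t$ is thus at most $\max\{|y-\theta_t|,\operatorname{dist}(\theta_t,I)\}$. Start from the iterate in $I_i$ and apply this to $I_{i-1},\dots,I_1$. We obtain
\[
|\widetilde S_t-\theta_t|\le96B_{t,i}+r_i+Z_i+\max_{j<i}(Z_j-r_j)_+ ,
\]
where an empty maximum is zero. Assumption~\ref{as} gives $\E Z_i^2\le4m_i^{-1}\sum_s\E\bar\varepsilon_{i,s}^2\le4\nu^2/b_i$. By \eqref{eq:tail},
\[
\E(Z_j-r_j)_+^2\le Q_j\int_0^\infty2z\,\bar p_j(z)\,dz\le\frac{Q_j\nu^2}{b_j}.
\]
The last step of the algorithm ensures that
\begin{equation}\label{eq:sel}
|\widehat S_{t,\widehat k_t}-\theta_t|\le|\widehat S_{t,k_i}-\theta_t|+2|\widetilde S_t-\theta_t|,
\end{equation}
and $\E(\widehat S_{t,k_i}-\theta_t)^2\le B_{t,i}^2+\nu^2/\neff(t,k_i)$. Combine these bounds with $1/b_j\le4m_j/k_j$ and $1/k_i\le3/\neff(t,k_i)$.
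\end{proof}

For $z\ge r_j$, Chebyshev's inequality gives $\PP(|\bar\varepsilon_{j,s}|>z)\le1/256$. Also $Z_j>z$ means that at least $m_j/4$ of these events occur. Lemma~\ref{lem:Q} thus yields \eqref{eq:tail} with $Q_j=Q(m_j,b_j)$, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor}}
In case (i), take $J=1$ in \eqref{eq:Q}. Since $me^{-m/2^{13}}\le2^{14}e^{-m/2^{14}}\le2^{13}\delta/M$, we have $Q(m,b_j)\le A\delta/M$. Summing over $j$ gives the remainder.

In case (ii), for $z\ge r_j$ each event $\{|\bar\varepsilon_{j,s}|>z\}$ has probability at most $1/256$ given the earlier blocks. Take a union over sets of $\lceil m/4\rceil$ blocks, keeping the probability of the first event in each set. This gives
\[
\PP(Z_j>z)\le m\bar p_j(z)\,2^m\,256^{1-m/4}=256\,m2^{-m}\,\bar p_j(z).
\]
So Lemma~\ref{lem:risk} applies with $Q_j\le A\delta/M$.

For the last assertion, the interval $[S_t-\xi,S_t+\xi]$ contains $\theta_t$. Projection onto it cannot increase the pilot's error, so the bound for indices with $k_i\ge2m$ persists. If $k_i<2m$, the pilot's squared error is at most $4\xi^2\le24\xi^2m/\neff(t,k_i)$, and we apply \eqref{eq:sel}. \qed

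\subsection{Proof of Proposition~\ref{prop}}
Let $\PP_u$ be the law of independent signs with mean $u$ on $\Adj_k(t)$ and mean zero elsewhere. The second model is $\PP_{1/2}$. The first is the mixture $(1-2/n)\PP_0+n^{-1}(\PP_{1/2}+\PP_{-1/2})$. It has mean zero. Distinct scores have correlation $1/(2n)$ if both lie in the window, and zero otherwise, so $\kappa\le2$. The mixture dominates $n^{-1}\PP_{1/2}$, and hence
\[
n\,\mathrm{MSE}_0+\mathrm{MSE}_1\ge\E_{1/2}\{\widehat\theta^2+(\widehat\theta-1/2)^2\}\ge1/8.
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:up}}
Constants may depend on $(a,\Gamma,\eta)$, and $L$ is large in terms of these. Put $\gamma=\frac12\sqrt{1-(1+\eta)^{-2}}$. Every grid bandwidth satisfies $J_k\le(1-2\gamma)\ell$. Set
\[
J_0=\lceil4(a+1)/(a\gamma)\rceil,\qquad D=\lceil a+3\rceil\,2^{J_0+12}.
\]
Fix a grid bandwidth $k$, write $x=L/k$, and drop the grid index. We will choose $m$ so that \eqref{eq:tail} holds with a number $Q$ satisfying
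\begin{equation}\label{eq:goal}
m\le A\Psi(k)\omega(k)^A,\qquad \frac{mQ}k\le\frac AL\Big(\frac1k+\frac kL\Big).
\end{equation}
Since $k_{i+1}\ge2k_i$, the second bound sums over the grid to at most $4A/L\le4A/\neff(t,k_i)$. Lemma~\ref{lem:risk} then proves the theorem.

\textbf{(i) Bandwidths $k\ge\sqrt L$.} Let $m$ be the smallest power of two that is at least $D\log_2(2x)$. Then $m\le k/2$ and $b\ge\sqrt k$. By \eqref{eq:h}, $\Psi(k)\ge1+a^{-1}\log x$, so $m\le A\Psi(k)$. Take $Q=Q(m,b)$ and use $J=J_0$ in \eqref{eq:Q}. As $aJ_0/2\ge4$ and $x\le k$,
\[
mQ\le Am^{J_0+1}(x^{-3}+k^{-4})\le Ax^{-2}.
\]
This gives \eqref{eq:goal}.

\textbf{(ii) Bandwidths $k<\sqrt L$.} Consider an integer $1\le J\le(1-\gamma)\ell$. Let $g$ be the smallest power of two that is at least $D\ell$, and let $m=Ng$ with $N=2^{J+7}$. Then $m\le k/2$ and $b\ge k^{\gamma/2}$.

We use \eqref{eq:group} with $\alpha=1/4$. A heavy group has at least $g/8$ events. By Lemma~\ref{lem:Q}, applied inside the group, its probability is at most
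\[
Q(g,b)\le\big[A\ell\{k^{-a}+\Gamma k^{-a\gamma/2}\}\big]^{J_0}\le k^{-a\gamma J_0/4}\le k^{-a-1}.
\]
So we may take $q=k^{-a-1}$, and $Nq\le k^{-a}$. Moreover $d_sgb\ge k2^{s-J}/(512J)$, which gives
\[
\varrho(d_sgb)+Nq\le(\Gamma+1)(512J)^a\,2^{-a(\ell+s-J)}.
\]
We have $\sum_{s=1}^J(\ell+s-J)\ge J\ell-J^2/2$ and $J\le\ell$. Thus \eqref{eq:tail} holds with
\begin{equation}\label{eq:sharp}
Q=\ell^{A_1J}\,2^{-h(J)},\qquad A_1=A_1(a,\Gamma).
\end{equation}
Now put $D_1=2(A_1+2)/(a\gamma)$ and choose
\[
J=\big\lceil J_k+D_1(1+J_k\ell^{-1}\log_2\ell)\big\rceil.
\]
Then $J-J_k=O(\log\ell)$, so $J\le(1-\gamma)\ell$. On $[0,J]$ we have $h'\ge a\gamma\ell$. Also $A_1\log_2\ell\le a\gamma\ell/2$ for large $L$. By \eqref{eq:h} and \eqref{eq:sharp},
\[
\log_2Q\le-\log_2x+A_1J_k\log_2\ell-\tfrac12a\gamma\ell(J-J_k)\le-\log_2x-2\ell.
\]
Hence $mQ/k\le Q\le1/(Lk)$. Finally, $m\le A\ell\,2^{J_k}\omega(k)^{D_1}$. Since $x>k$, we have $J_k\ge1/a$ and therefore $\ell\,2^{J_k}\le A\Psi(k)$. This gives \eqref{eq:goal}. \qed

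\subsection{Proof of Theorem~\ref{thm:low}}
We construct human noise that occasionally reproduces an LLM segment exactly. Long excursions of this noise are much rarer than excursions of half the length. Seeing one part of an excursion then says little about another part.

\begin{lemma}\label{lem:runs}
There is $A_2=A_2(a)$ such that the following holds for $k\ge A_2$. Let $W$ be an interval of at most $3k$ tokens, $J\in[0,\ell]$, $b=\lceil k2^{-J}\rceil$ and $\Delta^2=\min\{1,(\log k)/b\}$. Let $\PP_1$ be the law of independent signs with mean $\Delta$ on $W$ and zero elsewhere. Then there is a law $\PP_0$ of centered signs that satisfies Assumption~\ref{as} with $\nu^2=2$, has $\varrho(r)\le r^{-a}$ for all $r$, and obeys
\[
\PP_0\ge p\,\PP_1,\qquad \log_2(1/p)\le h(J)+A_2(\ell+J\log_2\ell).
\]
\end{lemma}
\begin{proof}
Constants depend only on $a$, and $k$ is large.

\textbf{(i) Construction.} Put $T=\ell^{2/a}$ and $\phi(y)=\frac a2\log_2^2(Ty)$. As $T\ge e$, the function $\phi$ is increasing and concave on $[1,\infty)$. For real $y\ge b$ and integer $n\ge b$, define
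\[
G(y)=k^{-2a-4}\,2^{\phi(b)-\phi(y)},\qquad q_n=G(n)-G(n+1).
\]
Draw one random interval $V\subset\mathbb Z$. Each interval of length $n\ge b$ that meets $W$ has probability $q_n$, and $V=\emptyset$ with the remaining probability. To see that this is possible, note that
\[
\phi(y)-\phi(b)\ge a\log_2(T)\log_2(y/b)\ge2\log_2(y/b).
\]
Thus $G(y)\le G(b)(b/y)^2$, and summation by parts gives
\[
p_0:=\PP(V\ne\emptyset)=(b+|W|-1)G(b)+\sum_{n>b}G(n)\le5k^{-2a-3}\le\tfrac12.
\]
Let $\zeta$ be an independent uniform sign. Given $H=(V,\zeta)$, let the scores be independent signs with mean $\zeta\Delta$ on $V\cap W$ and zero elsewhere. This defines $\PP_0$. The scores are centered, and conditioning on $H$ gives
\[
\Var\Big(\sum_lv_lS_l\Big)\le(1+p_0|W|)\sum_lv_l^2\le2\sum_lv_l^2.
\]

With probability $p=G(3k)/2$, the interval $V$ starts at $\min W$, has length at least $3k$, and $\zeta=1$. Hence $\PP_0\ge p\PP_1$. Writing $\tau=\log_2T$, we have
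\[
\phi(3k)-\phi(b)\le\tfrac a2\{(\ell+\tau+2)^2-(\ell+\tau-J)^2\}=h(J)+aJ\tau+2a(\ell+\tau+1).
\]
This proves the bound on $p$. It remains to bound $\varrho$.

\textbf{(ii) Reduction to intervals that cross the gap.} Let $F$ and $F'$ be unit-variance functions of $(S_l)_{l\le s}$ and $(S_l)_{l\ge s+r}$. They are independent unless both $s$ and $s+r$ lie in $W$. Assume that both do, so that $r\le3k$.

Subtract constants so that $F$ and $F'$ have mean zero given $V=\emptyset$. Let $f=\E(F\mid H)$ and $f'=\E(F'\mid H)$. Since $(1-p_0)(\E F)^2\le\Var f\le1$, we have
\[
\E f^2\le\E F^2\le3,\qquad \E(F^2\mid V=\emptyset)\le6,\qquad \E|f|\le\sqrt{3p_0}.
\]
The same bounds hold for $F'$. By conditional independence, $|\operatorname{Cov}(F,F')|\le\E|ff'|+3p_0$.

The product $ff'$ vanishes unless $V=[s-y+1,\,s+r+y'-1]$ for some integers $y,y'\ge1$. Such an interval has length $n=y+y'+r-1$.

\textbf{(iii) A short overhang.} Suppose $y<b$. The law of $(S_l)_{l\le s}$ given $H$ has a likelihood ratio with respect to its law given $V=\emptyset$. The second moment of this ratio is at most $(1+\Delta^2)^b\le k$. By Cauchy--Schwarz, $f^2\le6k$. The case $y'<b$ is symmetric. These intervals therefore contribute at most $2\sqrt{18kp_0}$ to $\E|ff'|$, and
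\[
2\sqrt{18kp_0}+3p_0\le Ak^{-a-1}\le\tfrac12r^{-a}.
\]

\textbf{(iv) Two long overhangs.} For $y\ge b$, consider the event that $V$ starts at $s-y+1$ and contains $s$. It has probability $G(y)$, because $s\in W$. On this event $f$ takes a value $f(\zeta,y)$ that does not depend on the right endpoint. These events are disjoint, so
\[
\E_\zeta\sum_{y\ge b}G(y)f(\zeta,y)^2\le3,
\]
and likewise for $f'$. By Cauchy--Schwarz, the intervals with $y,y'\ge b$ contribute at most
\[
3\Big\{\sum_{y,y'\ge b}\frac{q_n^2}{G(y)G(y')}\Big\}^{1/2}.
\]
Since $\phi$ is increasing and concave and $n\ge y+y'$,
\[
\sqrt{G(y)G(y')}\ge G(n/2),\qquad q_n\le G(n)\frac{a\log_2(Tn)}n.
\]
Direct calculation gives $G(n)/G(n/2)=2^{a/2}(Tn)^{-a}$. Each $n>r$ arises from at most $n$ pairs $(y,y')$. The sum in braces is therefore at most
\[
AT^{-2a}\sum_{n>r}\frac{\log_2^2(Tn)}{n^{1+2a}}\le A(Tr)^{-2a}\log_2^2(Tr)\le A\ell^{-2}r^{-2a},
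\]
where we used $T^{2a}=\ell^4$ and $r\le3k$. For large $k$ the contribution is at most $r^{-a}/2$. Together with (iii), this proves $\varrho(r)\le r^{-a}$.
\end{proof}

We now prove the theorem. In each case we show that $|\E_{k,\Delta}\widehat\theta|\le\Delta/2$, which forces a risk of at least $\Delta^2/4$. Whenever Lemma~\ref{lem:runs} is applied with $W=\Adj_k(t)$, the hypothesis on $\widehat\theta$ gives
\begin{equation}\label{eq:dom}
\E_{k,\Delta}\widehat\theta^2\le\frac R{Lp}.
\end{equation}

\textbf{Part (i).} Let $x=L/k$, $\gamma=\frac12\sqrt{1-(1+\eta)^{-2}}$ and $D_2=(A_2+1)/(a\gamma)$.

First suppose $J_k<2D_2$. Then $\Psi(k)\le A\log x$ by \eqref{eq:h}, and the usual two-point argument \citep{brown} suffices. Take $\Delta^2=(\log x)/(6k)\le1$. The likelihood ratio of $\PP_{k,\Delta}$ with respect to independent uniform signs has second moment at most $e^{3k\Delta^2}=\sqrt x$. As $\sqrt x\ge24R$,
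\[
|\E_{k,\Delta}\widehat\theta|^2\le\frac{R\sqrt x}L=\frac R{k\sqrt x}\le\frac{\Delta^2}4.
\]
The risk is thus at least $(\log x)/(24k)$, as required.

Next suppose $J_k\ge2D_2$. Apply Lemma~\ref{lem:runs} with
\[
J=J_k-D_2(1+J_k\ell^{-1}\log_2\ell),
\]
which is nonnegative for large $L$. Since $h'\ge a\gamma\ell$ on $[0,J_k]$,
\[
h(J)\le\log_2x-(A_2+1)(\ell+J_k\log_2\ell),
\]
and so $p\ge k/x=k^2/L$. We have $k^{2\gamma}\le b\le k$, so $\Delta^2=(\log k)/b\ge1/k$. For large $L$ also $k\ge4R$. Thus \eqref{eq:dom} gives $\E_{k,\Delta}\widehat\theta^2\le R/k^2\le\Delta^2/4$. Finally,
\[
k\Delta^2\ge2^{J-1}\log k=2^{J_k-D_2-1}\,\omega(k)^{-D_2}\log k\ge\frac{\Psi(k)}{A\,\omega(k)^{D_2}}.
\]

\textbf{Part (ii).} Apply Lemma~\ref{lem:runs} to $W=\Adj_k(t)$, with $k'=\lfloor2^{(1-\eta)\ell_*}\rfloor\ge k$ in place of $k$ and with $J=\log_2k'$. Then $b=1$, $\Delta=1$, and
\[
\log_2(1/p)\le\{(1-\eta)^2+o(1)\}\log_2L.
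\]
By \eqref{eq:dom}, $\E_{k,1}\widehat\theta^2\le1/4$ for large $L$. \qed

\end{document}
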